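# A Short Proof that the Gain from Ordering Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed linear regression, the learner chooses the order in which it predicts the labels of a known dataset in $\mathbb R^d$. Kontonis, Ma and Tzamos showed that, under the Exponential Time Hypothesis, the optimal regret cannot be efficiently approximated within a factor $d^{1/\mathrm{poly}(\log\log d)}$. Their proof rests on the hardness of Densest $k$-Subgraph, and hence on the PCP theorem. We give an elementary proof starting from Subset Sum. As in their reduction, regret is the expected square loss for a uniformly random unit target. The new proof also gives more: unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner is within a factor $d^{1/13}$ of the optimal regret on every dataset of unit vectors.

## 1 Introduction

An online learner that sees all unlabeled examples in advance can begin with the easy ones and use their labels to predict the rest. Kontonis, Ma and Tzamos [KMT23] asked how much of this advantage an efficient algorithm can obtain in linear regression. We work in the setting of their hardness reduction [KMT23, Appendix A].

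**Definition 1.1 (Self-Directed Linear Regression).** A learner $\mathcal A$ receives a finite set $X\subseteq\mathbb R^d$, and a hidden target $w^*$ is drawn uniformly from the unit sphere. Until $X$ is exhausted, $\mathcal A$ selects a new example $x\in X$, predicts a value $\hat y$, observes $w^*\cdot x$, and pays $(\hat y-w^*\cdot x)^2$. Its choices may be adaptive and randomized. The *regret* $\mathcal L(\mathcal A,X)$ is its expected total payment, and $\mathcal L^*(X)=\inf_{\mathcal A}\mathcal L(\mathcal A,X)$.

The *gain from ordering* of $\mathcal A$ is the best regret under a random order divided by $\mathcal L(\mathcal A,X)$. The numerator does not depend on $\mathcal A$. So $\mathcal A$ achieves a $1/\alpha$ fraction of the optimal gain exactly when $\mathcal L(\mathcal A,X)\le\alpha\mathcal L^*(X)$.

### 1.1 Our Results and Techniques

The main theorem of [KMT23] rules out $\alpha=d^{1/\mathrm{poly}(\log\log d)}$ for efficient algorithms on arbitrary datasets, assuming the Exponential Time Hypothesis (ETH). We prove the following stronger form.

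**Theorem 1.2 (Hardness of Ordering).** *Let $\alpha=d^{1/13}$. The following statements hold even if $d$ is required to exceed any fixed constant and $X$ consists of at most $d$ rational unit vectors.*

1. *Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time algorithm computes, for every $X$, a number in $[\mathcal L^*(X),\alpha\mathcal L^*(X)]$.*
2. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner satisfies $\mathcal L(\mathcal A,X)\le\alpha\mathcal L^*(X)$ for every $X$.*

ETH implies $\mathsf P\ne\mathsf{NP}$. For learners, the reduction of [KMT23] samples $w^*$ and therefore uses ETH for randomized algorithms, which implies $\mathsf{NP}\ne\mathsf{RP}$. Thus Theorem 1.2 contains their theorem.

**The earlier proof.** The argument of [KMT23] passes from learning to the Sequential Spanning Problem (SSP), then to its truncation $k$-SSP, then to $k$-edge packing, and finally to Densest $k$-Subgraph. The approximation gap comes from Manurangsi's theorem [Man17], which uses Dinur's nearly linear PCP.

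**The present proof.** We keep the first step and replace the rest by two short arguments.

- A dataset can simulate a monotone circuit. The example $e_v+e_{v'}+\epsilon e_c$ is cheap to predict once coordinates $v$ and $v'$ of the target are known, and its label then reveals coordinate $c$. It acts as an AND gate.
- A monotone circuit can run the dynamic program for Subset Sum on residues modulo small primes. A few true inputs describe only a few integers, and some prime distinguishes all of these. For that prime, the computation cannot accept falsely.

The second argument creates the gap, so no inapproximability result is imported. The only outside theorems we need are the NP-completeness of Subset Sum [Kar72] and Chebyshev's estimate that the $m$-th prime is $O(m\log m)$.

### 1.2 Related Work

**Self-directed regression.** SSP and its connection with regret are due to [KMT23], and Lemma 3.1 is a variant of their Proposition A.1. They also use small perturbations to make new directions cheap. Their algorithms for spherical data and for ReLU regression are separate results that we do not revisit.

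**The status of ETH.** Two preprints from October 2026 report subexponential algorithms for 3-SAT [Ope26, Cla26]. Given these algorithms, a statement conditional on ETH is vacuous. We do not use them, and they do not affect the assumptions of Theorem 1.2.

**Monotone circuits.** The closest precedent for Section 3.3 is due to Marx [Mar13], who creates gaps for parameterized monotone circuit satisfiability without PCPs. He takes a conjunction over hash functions, one of which is injective on any given small set, and we borrow this idea. See [GLRZ26] for recent refinements. Umans [Uma99] obtained polynomial gaps from encodings in which few true bits describe few witnesses, but his circuits may contain negations. Hashing modulo primes is classical [KR87]. Copying a construction and feeding its outputs back to its inputs, as in Section 3.2, comes from hardness proofs for Target Set Selection [Che09, BCNS14].

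## 2 Notation and Preliminaries

We write $x_L$ for the orthogonal projection of $x$ onto a subspace $L$, and $e_v$ for a standard basis vector. For an order $\sigma=(x^{(1)},x^{(2)},\dots)$ of $X$, let $L_i$ be the span of its first $i$ examples. SSP asks for an order minimizing the cost
$$C(\sigma)=\sum_i\mathrm{dist}\big(x^{(i)},L_{i-1}\big)^2 .$$
We denote the minimum by $\mathrm{opt}(X)$. For rational data, Gram–Schmidt computes $C(\sigma)$ exactly in polynomial time. A learner reads real labels digit by digit, so a polynomial-time learner sees polynomially many digits.

A *monotone circuit* $\Phi$ has binary AND and OR gates, one of which is the output, and has no constants. It *accepts* a set $S$ of inputs if its output is true when exactly the inputs in $S$ are true. Such a circuit rejects the empty set and accepts the full set. Its *weight* $\tau(\Phi)$ is the least size of an accepted set.

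## 3 The Hardness of Approximating the Gain from Ordering

We relate regret to SSP, SSP to circuit weight, and circuit weight to Subset Sum. Section 3.4 combines the three steps.

### 3.1 From Learning a Random Target to Sequential Spanning

An adaptive learner can correlate its order with the length of the unseen part of $w^*$. Leaving half of the coordinates unused gives a lower bound on that length which does not depend on the order.

**Lemma 3.1.** *Let $d\ge4$ be even and let $X$ be supported on the first $d/2$ coordinates. Let $\rho$ be the squared norm of the last $d/2$ coordinates of $w^*$. The random order $\sigma$ produced by any learner $\mathcal A$ satisfies*
$$\mathbf E[\rho\,C(\sigma)]\le d\,\mathcal L(\mathcal A,X).$$
*Moreover, $\mathrm{opt}(X)/2\le d\,\mathcal L^*(X)\le\mathrm{opt}(X)$.*

*Proof of Lemma 3.1.* Condition on the learner's coins and the first $i-1$ labels. This fixes $L=L_{i-1}$, the vector $w^*_L$, the next example $x$, and the prediction. The vector $w^*_{L^\perp}$ is then uniform on a sphere centered at the origin in $L^\perp$. This follows by induction: each label reveals at most one new coordinate, in a direction fixed by the past, and conditioning a uniform point of a sphere on one coordinate leaves the others uniform on a sphere.

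The conditional expected loss is at least the conditional variance of the label, which is
$$\|x_{L^\perp}\|^2\,\|w^*_{L^\perp}\|^2/\dim L^\perp .$$
We always have $\|w^*_{L^\perp}\|^2\ge\rho$ and $\dim L^\perp\le d$. Taking expectations and summing over $i$ proves the first assertion. Since $\mathbf E\rho=1/2$, it also gives the lower bound on $\mathcal L^*(X)$.

For the upper bound, follow an optimal fixed order and predict $w^*\cdot x_L$, which the earlier labels determine. The error $w^*\cdot x_{L^\perp}$ has mean square $\|x_{L^\perp}\|^2/d$. □

### 3.2 Approximating Circuit Weight via Approximating SSP

We now turn a circuit into a dataset. Every input gets its own copy of the circuit, so that paying for a gate is no more useful than paying for the input that owns it.

**Lemma 3.2.** *Let $\Phi$ be a monotone circuit with $N$ inputs and $M$ gates, and let $d=2N(M+1)$. In polynomial time one can construct a set $X\subseteq\mathbb R^d$ of at most $d$ rational unit vectors, supported on the first $d/2$ coordinates, such that*
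$$\tau(\Phi)/12\le\mathrm{opt}(X)\le2\tau(\Phi).$$

*Proof of Lemma 3.2.* For each input $u$, make a copy $\Phi_u$ of the gates of $\Phi$. All copies read the same $N$ inputs. We say that $u$ *owns* itself and the gates of $\Phi_u$. The inputs and the copied gates are the *nodes*, and they index the first $d/2$ coordinates.

A *rule* $B\to c$ has a set $B$ of one or two premises and a conclusion $c$. The copy $\Phi_u$ contributes the following rules:

- $\{v,v'\}\to c$ for each gate $c=v\wedge v'$;
- $\{v\}\to c$ and $\{v'\}\to c$ for each gate $c=v\vee v'$;
- $\{o_u\}\to u$, where $o_u$ is its output gate.

Put $\epsilon=2d/(d^2+1)$ and $\beta=(d^2-1)/(d^2+1)$, so that $\beta^2+\epsilon^2=1$. The set $X$ contains $e_u$ for each input $u$. For each rule $\{v\}\to c$ or $\{v,v'\}\to c$ with $v\neq v'$, it also contains, respectively,
$$\beta e_v+\epsilon e_c\qquad\text{or}\qquad\beta\left(\tfrac35e_v+\tfrac45e_{v'}\right)+\epsilon e_c .$$
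These are at most $2N+2NM=d$ unit vectors. Since $d\ge4$, every premise has coefficient at least $\frac35\cdot\frac{15}{17}>\frac12$.

**Upper bound.** Call a node $v$ *known* if $e_v$ lies in the span of the selected examples. Take an accepted set $S$ of size $\tau(\Phi)$ and select $e_u$ for all $u\in S$. While some rule has known premises and an unknown conclusion, select its example. This costs at most $\epsilon^2$ and makes the conclusion known.

When the process stops, every gate that is true under $S$ is known. Hence all output gates are known, then all inputs, and then all gates. The remaining examples cost nothing, so the total cost is at most $\tau(\Phi)+d\epsilon^2/2\le2\tau(\Phi)$.

**Lower bound.** For a set $S$ of inputs, let $D(S)$ consist of the nodes that are true under $S$ or owned by a member of $S$. This set grows with $S$, and the inputs it contains are exactly those of $S$.

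*If $\Phi$ rejects $S$, then $D(S)$ is closed under the rules.* To see this, take a rule of $\Phi_u$ with all premises in $D(S)$. If $u\in S$, its conclusion lies in $D(S)$ because $u$ owns it. If $u\notin S$, its premises must be true under $S$. The rule is then not $\{o_u\}\to u$, so its conclusion is a true gate.

Now scan any order $\sigma$, starting with $S=\emptyset$ and stopping once $\Phi$ accepts $S$. Whenever an example is not supported in $D(S)$, add to $S$ the at most three owners of the nodes in its support. This keeps all scanned examples supported in $D(S)$. Since $X$ contains every $e_u$, the scan does reach an accepted set.

An example that triggers an addition has a coordinate larger than $1/2$ outside the current $D(S)$. This is clear for $e_u$, and for a rule it holds because closure forces some premise to lie outside $D(S)$. All earlier examples vanish on that coordinate, so this example costs at least $1/4$. There are therefore at most $4C(\sigma)$ additions, and $\tau(\Phi)\le|S|\le12C(\sigma)$. □

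### 3.3 Solving Subset Sum via Approximating Circuit Weight

An instance of Subset Sum consists of nonnegative integers $a_1,\dots,a_n,T$ written in binary. It is a yes-instance if some subset of the $a_i$ sums to $T$. By appending zeros to the list, we may assume that $n$ is larger than any fixed constant and that $T+\sum_ia_i<2^n$.

**Lemma 3.3.** *Given such an instance and an integer $g\ge1$, let $m=4g^2n^3$. In time $\mathrm{poly}(n,g)$ one can construct a monotone circuit $\Phi$ with $N=O(m^2\log m)$ inputs and $O(nN^2)$ gates, where $N>m^2/2$, such that*
$$\tau(\Phi)\le nm\ \text{ for a yes-instance},\qquad\tau(\Phi)>gm/2\ \text{ for a no-instance}.$$

*Proof of Lemma 3.3.* Let $P$ be the set of the first $m$ primes. A prime *separates* a set of integers if they have distinct residues modulo that prime.

**Claim 3.4.** *Any set of at most $2gn$ integers in $[0,2^{n+1})$ is separated by more than $m/2$ primes of $P$.*

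*Proof of Claim.* There are fewer than $2g^2n^2$ pairs, and the difference of each pair has at most $n$ prime factors. So fewer than $m/2$ primes fail. ◇

**Construction.** There is one input for each $q\in P$ and each residue modulo $q$. We write $I(q,s)$ for the input indexed by $q$ and $s\bmod q$. The number of inputs is $N=\sum_{q\in P}q$, which satisfies the stated bounds.

For $p,q\in P$, $s\in\mathbb Z/pq\mathbb Z$ and $1\le i\le n$, define
$$
\begin{aligned}
R^p_0(q,s)&=[\,s\equiv0\pmod{pq}\,],\\
H^p_i(q,s)&=I(q,s)\wedge\big(R^p_{i-1}(q,s)\vee R^p_{i-1}(q,s-a_i)\big),\\
R^p_i(q,s)&=H^p_i(q,s)\wedge\bigwedge_{q'\in P}\ \bigvee_{\substack{s'\in\mathbb Z/pq'\mathbb Z\\ s'\equiv s\ (\mathrm{mod}\ p)}}H^p_i(q',s'),
\end{aligned}
$$
and set $\Phi=\bigwedge_{p,q\in P}R^p_n(q,T)$. Here the residue modulo $p$ serves as a short name for a partial sum. The gates $H$ perform one step of the dynamic program. The gates $R$ keep a name only if it survives that step for every prime $q'$.

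There are $nN^2$ tuples $(i,p,q,s)$. The conjunction over $q'$ has $N$ leaves and depends only on $(i,p,s\bmod p)$, for which there are $nN$ choices. So $O(nN^2)$ binary gates suffice. We remove the constants $R^p_0$ at the end of the proof.

**Completeness.** Let $0=z_0,z_1,\dots,z_n=T$ be the partial sums of a solution, so that $z_i-z_{i-1}\in\{0,a_i\}$. Make $I(q,z_i)$ true for all $q\in P$ and $1\le i\le n$. This uses at most $nm$ inputs. By induction on $i$, all gates $H^p_i(q,z_i)$ and $R^p_i(q,z_i)$ are true, with $s'=z_i$ witnessing each disjunction. Hence $\Phi$ accepts.

**Soundness.** Suppose that $\Phi$ accepts a set $S$ with $|S|\le gm/2$. Call an integer $z\in[0,2^n)$ *listed* if $I(q,z)\in S$ for every $q\in P$. Fewer than $g$ integers are listed. Otherwise more than $m/2$ primes would separate $g$ of them, and each such prime would contribute $g$ inputs to $S$.

Let $Z$ consist of $0$ and the listed integers, and put
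$$Y=\{T\}\cup\big(Z+\{0,a_1,\dots,a_n\}\big).$$
Then $Y\subseteq[0,2^{n+1})$ and $|Y|\le1+g(n+1)\le2gn$. Fix a prime $p\in P$ that separates $Y$. Let $\Sigma_i$ be the set of subset sums of $a_1,\dots,a_i$. We show by induction on $i$ that, for all $q$ and $s$,
$$R^p_i(q,s)\text{ is true}\ \Longrightarrow\ s\equiv z\pmod{pq}\ \text{ for some }z\in Z\cap\Sigma_i.\tag{1}$$

For $i=0$, take $z=0$. If (1) holds for $i-1$, the definition of $H^p_i$ gives
$$H^p_i(q,s)\text{ is true}\ \Longrightarrow\ s\equiv y\pmod{pq}\ \text{ for some }y\in Y\cap\Sigma_i\text{ with }I(q,y)\in S.\tag{2}$$
Suppose that $R^p_i(q,s)$ is true, and take $y$ from (2). For every $q'\in P$, some gate $H^p_i(q',s')$ with $s'\equiv s\pmod p$ is true. Applying (2) to it gives $y'\in Y$ with $y'\equiv y\pmod p$ and $I(q',y')\in S$. Since $p$ separates $Y$, we have $y'=y$. Thus $y$ is listed, and (1) holds with $z=y$.

As $R^p_n(q,T)$ is true, (1) gives $z\in Z\cap\Sigma_n$ with $z\equiv T\pmod p$. Both $z$ and $T$ lie in $Y$, so $T=z$ is a subset sum.

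**Removing constants.** The circuit rejects the empty set. If it accepts the full set, it is not constant, and its constants disappear under the usual simplifications. Otherwise we have a no-instance, by completeness. In that case we output instead the conjunction of all inputs, which has weight $N>gm/2$. □

### 3.4 Proof of Theorem 1.2

*Proof of Theorem 1.2.* Given a Subset Sum instance, apply Lemma 3.3 with $g=n^{33}$, so that $m=4n^{69}$, and then apply Lemma 3.2. In polynomial time we obtain a dataset $X$ whose dimension satisfies
$$n\le d=O(nN^3)=O(n^{415}\log^3n).$$
In particular, $\alpha=d^{1/13}=o(n^{32})$. Put $K=gm/24$. A yes-instance has $\mathrm{opt}(X)\le2nm=48K/n^{32}$. Hence, for large $n$,
$$\text{yes-instance: }\ \mathrm{opt}(X)\le\frac K{8\alpha},\qquad\qquad\text{no-instance: }\ \mathrm{opt}(X)>K.\tag{3}$$

By Lemma 3.1, a yes-instance has $\alpha\mathcal L^*(X)\le K/(8d)$, while a no-instance has $\mathcal L^*(X)>K/(2d)$. Any number in $[\mathcal L^*(X),\alpha\mathcal L^*(X)]$ therefore decides the instance. This proves the first statement.

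For the second, suppose that a polynomial-time learner $\mathcal A$ achieves the ratio $\alpha$. Sample $w^*$, run $\mathcal A$ on $X$, and answer yes if its order satisfies $C(\sigma)\le K$. By (3), this never happens on a no-instance. On a yes-instance, Lemma 3.1 gives
$$\mathbf E[\rho\,C(\sigma)]\le d\,\alpha\mathcal L^*(X)\le K/8 .$$
By Markov's inequality, $\rho\,C(\sigma)\le K/2$ with probability at least $3/4$. By symmetry, $\rho\ge1/2$ with probability $1/2$. Both events occur with probability at least $1/4$, and then $C(\sigma)\le K$.

It suffices to sample $w^*$ to polynomially many bits. Each label has density $O(\sqrt d)$, so with enough bits, rounding changes some digit read by $\mathcal A$ with probability at most $1/8$. The test thus accepts yes-instances with probability at least $1/8$ and never accepts no-instances. Repeating it puts Subset Sum in $\mathsf{RP}$, so $\mathsf{NP}=\mathsf{RP}$. □

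By (3), it is also NP-hard to find a fixed order whose SSP cost is within a factor $d^{1/13}$ of the optimum.
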